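# The Price of Non-uniform Costs in Sequence Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted sequence submodular maximization (BSSM) selects a sequence of priced items whose utility is a submodular function of the edges it induces in a preference graph. For ordinary submodular maximization, item costs do not change the optimal approximation ratio. We ask for which classes of preference graphs this remains true of BSSM, and answer the question for every proper minor-closed class in the value oracle model. If all costs are within a constant factor of each other, the optimal ratio on acyclic instances is always $1-1/e$. For arbitrary costs, the answer depends on the largest $t$ such that the class contains all graphs of treedepth at most $t$. The optimal ratio remains $1-1/e$ if and only if $t=1$. Otherwise it is at most $1-e^{-(1-1/e)}\approx 0.469$, and it lies between $\Omega(1/t)$ and $O(1/\sqrt t)$. Both upper bounds are attained: the ratio is exactly $1-e^{-(1-1/e)}$ on star forests and $\Theta(1/\sqrt t)$ on graphs of treedepth at most $t$.

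## 1 Introduction

A viewer gains more from a film after seeing its prequel, and a student gains more from a course after taking its prerequisites. Tschiatschek et al. [2017] model such effects by a directed graph on the items and a monotone submodular function on its edges. Chen et al. [2022] add item costs and a budget, which gives the BSSM problem.

Chen et al. regard the costs as a source of extra difficulty, and their approximation ratio decays exponentially in the number of affordable items. However, their NP-hardness proof does not separate the two models, because the uniform-cost problem is NP-hard too. For set functions there is no separation: $1-1/e$ is optimal with or without costs [Nemhauser and Wolsey, 1978; Sviridenko, 2004].

In this paper, we fix the class of preference graphs and ask: *when do non-uniform costs lower the best achievable ratio, and by how much?* We consider proper minor-closed classes, such as forests, planar graphs and graphs of bounded treewidth.

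The answer depends on how expensive items are shared. Suppose that one item, a *hub*, is adjacent to many others. If costs are comparable, an algorithm can divide the neighbors into small groups and pay for the hub once per group. If the hub is very expensive, it must find one large group, which is itself a submodular maximization problem. With $t$ levels of hubs these problems are nested. Treating the levels separately suggests a ratio of order $1/t$, and so does recursing through all of them. We show that the correct order is $1/\sqrt t$.

Our contributions are as follows.

1. We prove that polynomially many queries cannot beat the ratio $\sqrt{2/(t-1)}$ on graphs of treedepth $t$.
2. We give a hub greedy algorithm, HG. On every proper minor-closed class it has a constant ratio for arbitrary costs and ratio $1-1/e-\epsilon$ for comparable costs.
3. We give a nested greedy algorithm, NG, with ratio $\Omega(1/\sqrt t)$ on graphs of treedepth $t$.
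4. We deduce exactly which classes are affected by costs, and that the loss can be an arbitrarily large factor.

The proofs of Theorems 1–3 are in the Appendix.

## 2 Related Works

**Sequence Submodular Maximization.** Let $d$ be the smaller of the maximum in-degree and the maximum out-degree. For uniform costs, Tschiatschek et al. [2017] obtain the ratio $1-e^{-1/(2d)}$ on acyclic graphs. Mitrovic et al. [2018] obtain a ratio approaching $(1-1/e)/(2d+1)$ on general graphs. These guarantees, and that of Chen et al. [2022], can tend to zero even on trees. Ours do not depend on the degrees or on the budget.

**Submodular Maximization with Setup Costs.** The two-level case has been studied under other names. Badanidiyuru et al. [2016] use greedy selection of small blocks for adaptive seeding with unit costs. Rubinstein et al. [2015] show that, with knapsack costs, it is NP-hard to beat $1-e^{-(1-1/e)}$, so this constant and the two-level obstruction are theirs. Cellinese et al. [2018] study elements assigned to bins with opening costs. Their problem is BSSM on a star forest with one leaf per bin–element pair. They achieve half of the above constant and leave a gap of factor two. HG extends their greedy scheme and closes that gap.

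**Graph Structure and Proof Techniques.** We use the theorem of Dvořák and Sereni [2020] that proper minor-closed classes are fractionally treedepth-fragile. Norin et al. [2023] combine it with a partition of graphs of bounded treedepth to solve a coloring problem. Our parameter $t$ is a forest version of their tree-closure number, and Lemma 7 is a variant of their partition. Our algorithms use partial enumeration [Khuller et al., 1999], and NG draws on recursive greedy methods [Charikar et al., 1999; Chekuri and Pál, 2005]. The hard instances compose a symmetry-gap construction [Vondrák, 2013] along a tree, in the spirit of Halperin and Krauthgamer [2003]. To our knowledge, the classification and the square-root bounds are new.

## 3 Problem Formulation

**Definition 1. BSSM** [Chen et al., 2022]. *An instance consists of a directed graph $G=(V,E)$ on $n$ items, possibly with loops, costs $c_v>0$, a budget $\Delta$, and a monotone submodular function $h:2^E\to\mathbb R_{\ge0}$. A sequence $s$ of distinct items has utility*
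$$f(s)=h(\{(s_i,s_j)\in E: i\le j\}).$$
*The goal is to maximize $f(s)$ over sequences of total cost at most $\Delta$. The optimal value is denoted by $\mathrm{OPT}$.*

We access $h$ by value queries and assume without loss of generality that $h(\emptyset)=0$. We write $h(A\mid B)=h(A\cup B)-h(B)$ and $c(S)=\sum_{v\in S}c_v$. The set of edges with both ends in $S$, including loops, is $E[S]$. The *spread* of an instance is $\max_v c_v/\min_v c_v$.

As in the guarantees of Chen et al., $G$ is acyclic apart from loops. A topological order of $S$ then has utility $h(E[S])$, and no order has more. Our algorithms therefore return sets. Structural terms refer to the underlying simple undirected graph of $G$.

**Definition 2. Treedepth.** *An elimination forest of a graph is a rooted forest on its vertices such that every edge of the graph joins an ancestor to a descendant. Roots are at level 1. The treedepth is the least number of levels of an elimination forest. The class of graphs of treedepth at most $t$ is $\mathcal T_t$.*

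Thus $\mathcal T_1$ consists of the edgeless graphs and $\mathcal T_2$ of the star forests. Throughout, $\mathcal C$ is a class that is closed under taking minors, omits some graph, and contains arbitrarily large graphs. We define
$$t(\mathcal C)=\max\{t:\mathcal T_t\subseteq\mathcal C\},$$
which is a positive integer.

**Definition 3. Optimal Ratio.** *The number $\alpha(\mathcal C)$ is the supremum of the ratios achievable in expectation, on all instances with graph in $\mathcal C$, by randomized algorithms making polynomially many queries. The number $\alpha_R(\mathcal C)$ is defined in the same way for instances of spread at most $R$.*

**Theorem 1.** *For all $t\ge2$, $q\ge1$ and $\epsilon>0$ there is a constant $R$ such that no randomized algorithm making $O(n^q)$ queries achieves the ratio*
$$\min\Big\{1-e^{-(1-1/e)},\ \sqrt{2/(t-1)}\Big\}+\epsilon$$
*on all instances of treedepth at most $t$ and spread at most $R$.*

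In particular, the bound applies to all polynomial-query algorithms as soon as the spread may tend to infinity with $n$, however slowly.

## 4 The HG Algorithm

Both of our algorithms start from a *guess* $(Z,\gamma)$. Here $Z$ is a set of at most $z$ items with $c(Z)\le\Delta$, for a constant $z$, and $\gamma\in\{0\}\cup\{c_v:v\in V\}$. The algorithm buys $Z$ and afterwards considers only
$$U=\{v\in V\setminus Z: c_v\le\gamma\}.$$
It tries all of the polynomially many guesses and keeps the best result.

Each round of HG buys a hub $P\subseteq U$ of at most $b$ items, followed by a set $L\subseteq U$ of any size. The round is evaluated on the edges
$$\Gamma(P,L)=E[Z\cup P]\cup\bigcup_{v\in L}E[Z\cup P\cup\{v\}].$$
For the current solution $S$, put $g_P(L)=h(\Gamma(P,L)\mid E[S])$. Each item of $L$ contributes a fixed edge set, so $g_P$ is monotone and submodular in $L$.

---
**Algorithm 1:** HG

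**Input:** an instance, a guess $(Z,\gamma)$, a hub size $b$
**Output:** a feasible set $S$

1. Set $S\leftarrow Z$. If $U=\emptyset$, return $S$.
2. For each $P\subseteq U$ with $1\le|P|\le b$, order $U$ by repeatedly taking the item with the largest marginal $g_P$-value per unit cost. Let $L_{P,j}$ be the first $j$ items, for $0\le j\le|U|$.
3. Choose $(P,j)$ maximizing $\rho=g_P(L_{P,j})/(c(P)+c(L_{P,j}))$. If $\rho=0$, return $S$.
4. Add $P$ to $S$, and then add the items of $L_{P,j}$ one at a time, in order. If an addition would make $c(S)>\Delta$, return $S$ without making it.
5. Go to line 2.

---

There are at most $n+1$ rounds, since each completed round adds a new item. Define
$$\beta_t=\sup_{x>0}\frac{1-e^{-x}}{1+(t-1)x}.$$
Then $\beta_1=1$ and $\beta_t\ge(1-1/e)/t$.

**Theorem 2.** *Fix $\mathcal C$, $R\ge1$ and $\epsilon>0$, and let $t=t(\mathcal C)$. For suitable constants $b$ and $z$, HG is a deterministic polynomial-time algorithm with the following ratios on $\mathcal C$:*

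*(a) $1-1/e-\epsilon$ if the spread is at most $R$;*

*(b) $1-e^{-\beta_t}-\epsilon$ for arbitrary costs;*

*(c) $1-e^{-(1-1/e)}-\epsilon$ for arbitrary costs if the graph is a star forest.*

## 5 The NG Algorithm

On a graph of treedepth $t$, the analysis of HG may pay for an item once for each of its ancestors. NG keeps up to $r=\lceil\sqrt t\,\rceil$ nested hubs open, so that one payment serves $r$ ancestors. The nesting makes each hub about $r$ times more expensive in the analysis, but each item is needed as a hub only once. The two losses therefore add up to $O(r+t/r)$.

A *purchase* is a pair $(v,A)$ of an item and an edge set. For a list $\sigma$ of purchases, $\Gamma(\sigma)$ is the union of its edge sets, and $c(\sigma)$ is the sum of its item costs, counted with multiplicity. The symbol $\oplus$ denotes concatenation. Given $\lambda>0$, we use the thresholds
$$\lambda_j=\frac{2r\lambda}{2r-j},\qquad 0\le j\le r.$$

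---
**Algorithm 2:** NG

**Input:** an instance, a guess $(Z,\gamma)$, a number $\lambda>0$
**Output:** $Z$ together with the items of the longest prefix of $\mathrm{Grow}(\emptyset,E[Z])$ that costs at most $\Delta-c(Z)$

**Procedure** $\mathrm{Grow}(Y,F)$:

1. Set $j\leftarrow|Y|$ and let $\sigma$ be the empty list.
2. For each $v\in U\setminus Y$, let $A=E[Z\cup Y\cup\{v\}]$ and form the *short candidate* $(v,A)$. If $j<r$, also form the *long candidate* $(v,A)\oplus\mathrm{Grow}(Y\cup\{v\},F\cup\Gamma(\sigma)\cup A)$.
3. If some candidate $\tau$ satisfies $h(\Gamma(\tau)\mid F\cup\Gamma(\sigma))\ge\lambda_jc(\tau)$, set $\sigma\leftarrow\sigma\oplus\tau$ for one such $\tau$ and go to line 2.
4. Return $\sigma$.

---

For each guess, NG tries all values $\lambda=(1-\epsilon)^i|E|\,h(\{e_l\})/c_v$, where $e_l\in E$ has $h(\{e_l\})>0$, $v\in V$, and $0\le i\le\lceil\epsilon^{-1}\ln((4r+1)n|E|)\rceil$.

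**Theorem 3.** *For $0<\epsilon<1$ and a suitable $z=O(\sqrt t/\epsilon)$, NG runs in deterministic time $n^{O(\sqrt t/\epsilon)}$ and has ratio*
$$\frac{(1-\epsilon)^2}{4\lceil\sqrt t\,\rceil+1}$$
*on graphs of treedepth at most $t$ with arbitrary costs.*

**Remarks.** Neither algorithm computes a decomposition of $G$. Both also apply to graphs with directed cycles, at half the stated ratios. Indeed, the proofs compare $h(E[S])$ with its maximum over feasible sets, and any order of $S$ together with its reverse induces all of $E[S]$.

## 6 Optimal Ratios

**Theorem 4.** *Let $t=t(\mathcal C)$.*

*(a) For every $R\ge1$, $\alpha_R(\mathcal C)=1-1/e$.*

*(b) If $t=1$, then $\alpha(\mathcal C)=1-1/e$. If $t\ge2$, then*
$$1-e^{-\beta_t}\le\alpha(\mathcal C)\le\min\Big\{1-e^{-(1-1/e)},\sqrt{2/(t-1)}\Big\}.$$

*(c) $\alpha(\mathcal T_2)=1-e^{-(1-1/e)}$ and $\alpha(\mathcal T_t)=\Theta(1/\sqrt t)$.*

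**Proof.** Instances with unit costs and only loops belong to every class $\mathcal C$. They express monotone submodular maximization under a cardinality constraint, for which no constant ratio above $1-1/e$ is achievable with polynomially many queries [Nemhauser and Wolsey, 1978; Vondrák, 2013]. The other upper bounds follow from Theorem 1, since $\mathcal T_t\subseteq\mathcal C$. The lower bounds are Theorems 2 and 3. ■

| Preference graphs | $t(\mathcal C)$ | Bounded spread | Arbitrary costs |
|---|---|---|---|
| Components of bounded size | 1 | $1-1/e$ | $1-1/e$ |
| Star forests | 2 | $1-1/e$ | $1-e^{-(1-1/e)}$ |
| Forests; outerplanar graphs | 2 | $1-1/e$ | between 0.27 and 0.47 |
| Planar graphs; any fixed surface | 3 | $1-1/e$ | between 0.19 and 0.47 |
| Treedepth at most $t$ | $t$ | $1-1/e$ | $\Theta(1/\sqrt t)$ |
| Treewidth below $t$; no $K_{t+1}$ minor | $t$ | $1-1/e$ | $\Omega(1/t)$ and $O(1/\sqrt t)$ |

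Table 1: Optimal ratios for some classes.

## 7 Conclusion

On a proper minor-closed class, non-uniform costs lower the optimal ratio of BSSM exactly when the class contains all star forests. On graphs of treedepth $t$, they lower it by a factor of $\Theta(\sqrt t)$. For other classes, our bounds determine the loss only up to a square. We leave open its exact order for bounded treewidth and the exact constant for forests. Our algorithms have large polynomial running times and serve to locate these thresholds; we have not evaluated them experimentally.

## 8 Appendix

Let $T_{t,N}$ be the forest with $t$ levels and $N$ roots in which every vertex above the last level has $N$ children. Let $W_{t,N}$ be the graph on the same vertices that joins each leaf to all of its proper ancestors. Its treedepth is at most $t$.

### 8.1 Proof of Theorem 1

Put $d=t-1$. Fix a small $\eta\in(0,1)$ and an integer $k>t(q+1)/\eta$, and let $N\to\infty$.

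**Graph and costs.** The graph is $W_{t,N}$, with all edges directed toward the leaves, so $n\le tN^t$. Add to $T_{t,N}$ an auxiliary node $o$ at level 0 as the parent of the roots. Call $o$ and the non-leaves *inner nodes*, and write $\mathrm{ch}(u)$ for the children of $u$.

Put $\mu_u=k^{-i}$ for a node $u$ at level $i$. An inner item $u$ costs $\mu_u$, a leaf $v$ costs $\omega\mu_v$, and $\Delta=d+\omega$. The constant $\omega$ is chosen in Lemma 3. The spread does not depend on $N$.

**Utility functions.** For each inner node $u$, independently choose a uniformly random set $C_u$ of $k$ children. Define
$$\theta(x)=\begin{cases}e^{-x},&0\le x\le\eta,\\ e^{-\eta}(1+\eta-x),&\eta\le x\le1.\end{cases}$$
This function is positive, decreasing and convex, with $\theta(x)\le e^{-x}$ and $\theta(1)\le\eta$. Put
$$\phi(x)=\min\Big\{1,\frac{1-e^{-x}}{1-\eta}\Big\},\qquad \Phi(x,y)=\min\Big\{1,\frac{1-\theta(x)e^{-y}}{1-\eta}\Big\}.$$
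Then $\Phi(1,y)=1$ for all $y\ge0$, and
$$\Phi(x,y)=\phi(x+y)\quad\text{if }x\le\eta\text{ or }x+y\ge\ln(1/\eta).\tag{1}$$

Let $A$ be a set of leaves. At a leaf $v$, let $\bar p_v(A)$, $p_v(A)$ and $p^*_v(A)$ all equal 1 if $v\in A$, and 0 otherwise. At an inner node $u$, let
$$\bar p_u=1-\exp\Big(-\frac1k\sum_{v\in\mathrm{ch}(u)}\bar p_v\Big),\qquad p_u=\phi\Big(\frac1k\sum_{v\in\mathrm{ch}(u)}p_v\Big),$$
$$p^*_u=\Phi\Big(\frac1k\sum_{v\in C_u}p^*_v,\ \frac1k\sum_{v\in\mathrm{ch}(u)\setminus C_u}p^*_v\Big).$$
For $F\subseteq E$, let $A_i(F)$ be the set of leaves whose edge from level $i$ belongs to $F$. Define
$$h(F)=\sum_{i=1}^d p_o(A_i(F)),$$
and define $\bar h$ and $h^*$ in the same way from $\bar p_o$ and $p^*_o$.

Concavity gives $1-e^{-ax}\le a(1-e^{-x})$ for $a\ge1$. Induction from the leaves therefore yields
$$h\le(1-\eta)^{-t}\,\bar h.\tag{2}$$

**Lemma 1.** *The functions $h$ and $h^*$ are monotone and submodular. The instance with utility $h^*$ has optimal value $d$.*

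**Proof.** A nondecreasing concave function of a monotone submodular function is monotone and submodular. By induction, this proves the claim for $h$.

For $h^*$, suppose that the two arguments $x(A)$ and $y(A)$ of $\Phi$ are monotone and submodular. Then $g_1=\theta(x)$ and $g_2=e^{-y}$ are nonnegative, nonincreasing and supermodular. When a leaf $v$ is added to $A$, their product decreases by
$$[g_1(A)-g_1(A+v)]\,g_2(A)+g_1(A+v)\,[g_2(A)-g_2(A+v)].$$
Every factor is nonnegative and nonincreasing in $A$. Hence $1-g_1g_2$ is monotone and submodular. Scaling and truncation preserve these properties, which completes the induction.

Finally, select the items reached from $o$ by always moving from $u$ into $C_u$. There are $k^i$ of them at level $i$, so their cost is $d+\omega$. Since $\Phi(1,y)=1$, their utility is $d$, the largest possible value of $h^*$. ■

**Lemma 2.** *For every fixed $F\subseteq E$, $\Pr[h^*(F)\ne h(F)]=O(nN^{-\eta k})$, uniformly in $F$.*

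**Proof.** Fix a set $A$ of leaves. The numbers $p_v=p_v(A)\in[0,1]$ do not depend on the random sets. Say that an inner node $u$ *fails* if
$$\sum_{v\in\mathrm{ch}(u)}p_v<k\ln(1/\eta)\quad\text{and}\quad\sum_{v\in C_u}p_v>\eta k.$$
Under the first condition, the second sum has mean $m\le k^2\ln(1/\eta)/N$. The Chernoff bound holds for sampling without replacement [Hoeffding, 1963]. Thus $u$ fails with probability at most $(em/(\eta k))^{\eta k}=O(N^{-\eta k})$.

If no node fails, then (1) and induction from the leaves give $p^*_u(A)=p_u(A)$ for all $u$. A union bound over the inner nodes and the $d$ sets $A_i(F)$ proves the lemma. ■

**Lemma 3.** *Let $c(S)\le\Delta$. If $\omega=d$, then $\bar h(E[S])\le\sqrt{2d}$. If $t=2$ and $\omega=1/(e-2)$, then $\bar h(E[S])\le1-e^{-(1-1/e)}$.*

**Proof.** Let $A$ be the set of leaves in $S$, let $I=S\setminus A$, and write $\bar p_u=\bar p_u(A)$. Put $H=\sum_{u\in I}\mu_u$ and $\Lambda=k^{-t}|A|$. The budget constraint reads $H+\omega\Lambda\le d+\omega$.

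Let $A_i=A_i(E[S])$. For a node $u$ at level $i$, the value $\bar p_u(A_i)$ equals $\bar p_u$ if $u\in I$, and 0 otherwise. Applying $1-e^{-x}\le x$ at levels $0,\dots,i-1$ bounds $\bar p_o(A_i)$ by the sum of $\mu_u\bar p_u$ over the nodes $u\in I$ at level $i$. Therefore
$$\bar h(E[S])\le\sum_{u\in I}\mu_u\bar p_u.\tag{3}$$
Every inner node $u$ satisfies
$$\sum_{v\in\mathrm{ch}(u)}\mu_v\bar p_v=-\mu_u\ln(1-\bar p_u)\ge\mu_u\bar p_u+\tfrac12\mu_u\bar p_u^{\,2}.$$
Sum this inequality over all inner nodes. The linear terms at levels $1,\dots,d$ cancel, and the leaves contribute $\Lambda$. Hence
$$\sum_{u\text{ inner}}\mu_u\bar p_u^{\,2}\le2\Lambda.\tag{4}$$
By (3), (4) and the Cauchy–Schwarz inequality, $\bar h(E[S])\le\sqrt{2H\Lambda}$. If $\omega=d$, then $H+d\Lambda\le2d$ implies $H\Lambda\le d$. This proves the first claim.

For $t=2$, we have $\bar h(E[S])=1-\exp(-\sum_{u\in I}\mu_u\bar p_u)$. The tangent bound $1-e^{-x}\le1-2/e+x/e$ gives
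$$\sum_{u\in I}\mu_u\bar p_u\le\Big(1-\frac2e\Big)H+\frac\Lambda e=\Big(1-\frac2e\Big)(H+\omega\Lambda)\le1-\frac1e.\qquad■$$

**Proof of Theorem 1.** Fix the random bits of the algorithm and run it on $h$. Its queries and its output set $S$ do not depend on the sets $C_u$. By Lemma 2, $h$ and $h^*$ agree on all these queries and on $E[S]$, except with probability $O(N^{t(q+1)-\eta k})=o(1)$. When they agree, the run on $h^*$ also returns $S$.

By (2), the expected utility on $h^*$ is at most
$$(1-\eta)^{-t}\max_{c(S)\le\Delta}\bar h(E[S])+o(1).$$
After averaging over the random bits, this bound holds for some fixed choice of the sets $C_u$. By Lemmas 1 and 3, taking $\eta$ small and $N$ large rules out the ratio $\sqrt{2/d}+\epsilon$. The two-level instance belongs to $\mathcal T_t$ for every $t\ge2$ and rules out $1-e^{-(1-1/e)}+\epsilon$. ■

### 8.2 Proof of Theorem 2

We use the following result of Dvořák and Sereni [2020]; see also Theorem 11 of Norin et al. [2023].

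**Lemma 4.** *For every proper minor-closed class $\mathcal C$ and integer $a\ge1$, there is a constant $D$ with the following property. Every graph in $\mathcal C$ has a random vertex subset that always induces a graph of treedepth at most $D$ and contains each vertex with probability at least $1-1/a$.*

**Lemma 5.** *Let $a\ge4$ and let $D$ be as in Lemma 4. For every integer $m\ge1$ and every instance on $\mathcal C$, there are a guess $(Z,\gamma)$ with $|Z|\le am$ and a set $K\subseteq U$ such that $G[K]$ has treedepth at most $D$,*
$$c(Z)+c(K)+m\gamma\le\Delta,\qquad\text{and}\qquad h(E[Z\cup K])\ge(1-4/a)\,\mathrm{OPT}.$$

**Proof.** If a random subset $F$ of an edge set $F_0$ contains each edge with probability at least $p$, then $\mathbb E[h(F)]\ge p\,h(F_0)$. To see this, order $F_0$ and weight each edge by its marginal value over its predecessors. The weights are nonnegative and sum to $h(F_0)$. By submodularity, $h(F)$ is at least the weight of $F$.

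Let $S^*$ be an optimal set. If $|S^*|\le am$, take $Z=S^*$, $\gamma=0$ and $K=\emptyset$.

Otherwise, divide the $am$ most expensive items of $S^*$ into $a$ groups of size $m$. Let $K_0$ be the rest of $S^*$, and let $\gamma$ be the largest cost in $K_0$. Discard a uniformly random group, which frees at least $m\gamma$ of the budget. Let $Z$ be the union of the other groups, and choose $K\subseteq K_0$ by Lemma 4. Each item of $S^*$ is lost with probability at most $1/a$, so each edge is lost with probability at most $2/a$. Some outcome therefore has the required value. ■

A *$b$-cover* of $K$ is a list of pairs $(P_i,L_i)$ of subsets of $K$ with three properties:

- $1\le|P_i|\le b$ for every $i$;
- every vertex of $K$ belongs to some $P_i\cup L_i$;
- every non-loop edge of $G[K]$ has, for some $i$, one end in $P_i$ and the other in $P_i\cup L_i$.

It follows that $E[Z\cup K]\subseteq E[Z]\cup\bigcup_i\Gamma(P_i,L_i)$.

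**Lemma 6.** *Let $K\subseteq U$ satisfy $c(Z)+c(K)+(b+1)\gamma\le\Delta$. Suppose that $K$ has a $b$-cover with $\sum_i(c(P_i)+x\,c(L_i))\le\kappa\,c(K)$, where $x,\kappa>0$. Then the output $S$ of HG satisfies*
$$h(E[S])\ge\big(1-e^{-(1-e^{-x})/\kappa}\big)\,h(E[Z\cup K]).$$

**Proof.** The case $K=\emptyset$ is immediate. Otherwise put $M=h(E[Z\cup K])$, and consider a round with initial set $S$ and best density $\rho$.

For a hub $P$, let $\psi_P$ interpolate linearly between the points $(c(L_{P,j}),g_P(L_{P,j}))$, and let it be constant after the last point. The greedy order makes $\psi_P$ nonnegative, nondecreasing and concave. By the choice of $\rho$,
$$\psi_P(y)\le\rho\,(c(P)+y)\quad\text{for all }y\ge0.$$
Let $L\subseteq U$ be nonempty. By submodularity and the greedy rule, the right derivative of $\psi_P$ at $y$ is at least $(g_P(L)-\psi_P(y))/c(L)$. Hence $\psi_P(y)\ge(1-e^{-y/c(L)})g_P(L)$. Taking $y=x\,c(L)$ gives
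$$(1-e^{-x})\,g_P(L)\le\rho\,(c(P)+x\,c(L)).$$
This also holds for $L=\emptyset$. Summing over the cover and using submodularity, we obtain
$$\rho\ge\nu\,(M-h(E[S])),\qquad\text{where }\nu=\frac{1-e^{-x}}{\kappa\,c(K)}.\tag{5}$$
If HG stops with $\rho=0$, then (5) proves the lemma. Assume that it stops because of the budget.

Charge each completed round $c(P)+c(L_{P,j})$. Its gain is at least $\rho$ times its charge.

If the last round cannot add its hub, charge it 0. Otherwise it adds $P$ and $L_{P,i}$ for some $i<j$, and we charge it $c(L_{P,i})$. By concavity, its gain is at least
$$g_P(L_{P,i})\ge\frac{c(L_{P,i})}{c(L_{P,j})}\,g_P(L_{P,j})\ge\rho\,c(L_{P,i}).$$

A hub costs at most $b\gamma$ and a single item at most $\gamma$. In both cases, the total charge is therefore at least $\Delta-c(Z)-(b+1)\gamma\ge c(K)$. By (5), a round with charge $y$ multiplies $\max\{M-h(E[S]),0\}$ by at most $e^{-\nu y}$. The final deficit is at most $e^{-\nu c(K)}M$. ■

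**Lemma 7.** *Let $t=t(\mathcal C)$. For every $D$ there is a constant $b$ with the following property. Let $J\in\mathcal C$ have an elimination forest $T$ with at most $D$ levels. Then there are a set $X$ of at most $b$ vertices and a partition of $V(J)\setminus X$ into parts of size at most $b$, such that every $v\notin X$ has adjacent ancestors in at most $t-1$ parts other than its own.*

**Proof.** We first show that $W_{t+1,k}\notin\mathcal C$ for some $k$, using an observation of Norin et al. [2019]. Take a copy of $T_{t+1,k-1}$ inside $T_{t+1,k}$. For each non-leaf $u$ of the copy, contract the edge of $W_{t+1,k}$ that joins $u$ to one leaf in the subtree of its unused child. Every ancestor–descendant pair of the copy becomes adjacent. Thus each graph in $\mathcal T_{t+1}$ is a minor of $W_{t+1,k}$ for large $k$. Since $\mathcal T_{t+1}\not\subseteq\mathcal C$, we can fix $k$ with $W_{t+1,k}\notin\mathcal C$.

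A *chain* is a sequence $(y_1,\dots,y_j)$, possibly empty, in which each vertex is a proper descendant in $T$ of the previous one. We classify chains of length at most $t+1$ by downward induction:

- A chain of length $t+1$ is *rich* if its last vertex is adjacent in $J$ to all its other vertices.
- A shorter chain $Y$ is *rich* if the set $X(Y)=\{u: Y\oplus(u)\text{ is a rich chain}\}$ has at least $kD$ elements.

All other chains are *poor*.

If $Y$ is rich and has length at most $t$, then $X(Y)$ contains $k$ vertices on one level of $T$. These vertices have disjoint subtrees. If the empty chain were rich, making this choice recursively would produce $W_{t+1,k}$ as a subgraph of $J$. So the empty chain is poor. Let $X$ be its set of rich extensions, so that $|X|<kD$.

For every nonempty poor chain $Y$ of length at most $t$ and every $u\in X(Y)$, mark the edges of the path in $T$ from the last vertex of $Y$ to $u$. Consider the components of the spanning subforest formed by the marked edges. The parts are the nonempty sets obtained by removing $X$ from these components.

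A marked edge from $w$ to a child comes from a chain contained in the path from the root to $w$. There are at most $2^D$ such chains, and each marks fewer than $kD$ paths. Thus $w$ has at most $2^DkD$ marked edges to children, and each part has size at most $b=(2^DkD)^D$.

Suppose that $v\notin X$ has adjacent ancestors $y_1,\dots,y_t$, listed from top to bottom, in $t$ distinct parts other than its own. Put $y_{t+1}=v$. The chain $(y_1,\dots,y_{t+1})$ is rich and its empty prefix is poor. Hence, for some $j$, the prefix of length $j$ is poor and the prefix of length $j+1$ is rich. If $j=0$, then $y_1\in X$. If $j\ge1$, then $y_j$ and $y_{j+1}$ lie in the same part. Both are contradictions. ■

**Proof of Theorem 2.** Choose a large integer $a$, and take $D$ from Lemma 4. In each case below, we choose $b$ and then apply Lemma 5 with $m=b+1$. This is possible because $D$ does not depend on $m$.

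(a) Let $\ell=\lceil aDR\rceil$ and $b=\ell+D$. List $K$ in preorder of an elimination forest with at most $D$ levels. Cut the list into consecutive blocks of length $\ell$, the last possibly shorter. Let $P_i$ consist of block $i$ and the ancestors of its first vertex, and let $L_i=\emptyset$.

The descendants of a vertex form an interval of the preorder. Therefore $P_i$ contains every ancestor of every vertex in block $i$, and we have a $b$-cover. The first block receives no extra vertices. There are at most $|K|/\ell$ other blocks, and each receives at most $D$. Consequently
$$\sum_ic(P_i)\le(1+DR/\ell)\,c(K)\le(1+1/a)\,c(K).$$
Apply Lemma 6 with $\kappa=1+1/a$ and let $x\to\infty$.

(b) Take $b$ from Lemma 7 and apply that lemma to $G[K]$. Move $X$ from $K$ into $Z$. This preserves both inequalities of Lemma 5 and leaves $|Z|\le a(b+1)+b$.

For each part $P_i$, let $L_i$ be the set of vertices in $K\setminus P_i$ with an adjacent ancestor in $P_i$. This is a $b$-cover with $\sum_ic(P_i)=c(K)$ and $\sum_ic(L_i)\le(t-1)c(K)$. Apply Lemma 6 with $\kappa=1+(t-1)x$ and optimize over $x$.

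(c) Take $b=1$. For each star of $G[K]$, including isolated vertices, let $P_i$ contain its center and $L_i$ its leaves. Apply Lemma 6 with $x=\kappa=1$.

In each case the remaining loss is at most $\epsilon$ when $a$ is large enough. A $b$-cover is also a $b'$-cover for $b'\ge b$, so the largest of the three values of $b$, with $z=a(b+1)+b$, serves all cases. ■

### 8.3 Proof of Theorem 3

The thresholds satisfy $\lambda\le\lambda_j\le2\lambda$ and $1/\lambda_j-1/\lambda_{j+1}=1/(2r\lambda)$. If $\mathrm{Grow}(Y,F)$ returns $\sigma$, we call $F^+=F\cup\Gamma(\sigma)$ its *final set*. Its *last pass* is its last execution of line 2, in which every candidate is rejected.

**Lemma 8.** *Suppose that $\mathrm{Grow}(Y,F)$ returns $\sigma$, and let $j=|Y|$.*

*(i) $h(\Gamma(\sigma)\mid F)\ge\lambda_jc(\sigma)$.*

*(ii) Every prefix $\sigma'$ of $\sigma$ satisfies $h(\Gamma(\sigma')\mid F)\ge\lambda\,(c(\sigma')-(r-j)\gamma)$.*

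*(iii) Every $v\in U\setminus Y$ satisfies $h(E[Z\cup Y\cup\{v\}]\mid F^+)\le2\lambda c_v$.*

*(iv) If $j<r$, the long candidate $\tau$ of $v$ in the last pass satisfies $h(\Gamma(\tau)\mid F^+)\le2r\lambda c_v$.*

**Proof.** Summing the acceptance conditions proves (i).

For (ii), use downward induction on $j$. A prefix consists of complete accepted candidates, possibly followed by part of a long candidate. Each complete candidate gains at least $\lambda$ times its cost. A partial candidate occurs only if $j<r$. It consists of one purchase of cost at most $\gamma$ and a prefix of a recursive output, to which the induction hypothesis applies.

Statement (iii) holds because the short candidate of $v$ is rejected in the last pass.

For (iv), let $g=h(\Gamma(\tau)\mid F^+)$, and let $C$ be the cost of the recursive part of $\tau$. Applying (i) to that recursive call gives $C\le g/\lambda_{j+1}$. Rejection of $\tau$ gives $g/\lambda_j<c_v+C$. Hence $g\,(1/\lambda_j-1/\lambda_{j+1})<c_v$. ■

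**Lemma 9.** *Let $F_0$ be the final set of $\mathrm{Grow}(\emptyset,E[Z])$. If $K\subseteq U$ and $G[K]$ has treedepth at most $r^2$, then*
$$h(E[Z\cup K])\le h(F_0)+4r\lambda\,c(K).$$

**Proof.** Take an elimination forest of $G[K]$ with at most $r^2$ levels. Fix $i\in\{1,\dots,r\}$, and let $K_i$ be the set of vertices whose level is congruent to $i$ modulo $r$. Every path from a root to a leaf contains at most $r$ vertices of $K_i$.

For $v\in K$, let $Y_v$ be the set of its proper ancestors in $K_i$. Let $\pi(v)$ be the lowest of them, with $\pi(v)=0$ if there is none. Put $A_v^i=E[Z\cup Y_v\cup\{v\}]$.

We associate a call of Grow with $0$ and with each vertex of $K_i$, from top to bottom. Call $0$ is the initial call. For $v\in K_i$, call $v$ is the recursive call made for $v$ in the last pass of call $\pi(v)$. It exists because call $\pi(v)$ has first argument $Y_v$, and $|Y_v|<r$. Let $F_v$ be the final set of call $v$. Parts (iv) and (iii) of Lemma 8 give
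$$h(F_v\mid F_{\pi(v)})\le2r\lambda c_v\quad(v\in K_i),\qquad h(A_v^i\mid F_{\pi(v)})\le2\lambda c_v\quad(v\in K).$$
Starting from $F_0$, add the sets $F_v$ from top to bottom, and then add the sets $A_v^i$. Submodularity and monotonicity yield
$$h\Big(\bigcup_{v\in K}A_v^i\ \Big|\ F_0\Big)\le2r\lambda\,c(K_i)+2\lambda\,c(K).\tag{6}$$

An edge between $v$ and an ancestor in $K_i$ belongs to $A_v^i$. A loop at $v$, or an edge between $v$ and $Z$, belongs to $A_v^i$ for every $i$. Also $E[Z]\subseteq F_0$. Thus $F_0$ and the sets $A_v^i$ together cover $E[Z\cup K]$. Since the sets $K_i$ partition $K$, summing (6) over $i$ proves the lemma. ■

**Proof of Theorem 3.** In the output list of the initial call, each purchase comes after the purchases of the hubs that were open when it was made. Hence the items of any prefix, together with $Z$, induce all edges of that prefix. The output of NG is feasible by construction.

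Apply Lemma 5 to $\mathcal T_t$ with $a=\lceil4/\epsilon\rceil$ and $m=r+1$. It gives a guess and a set $K$ with $M=h(E[Z\cup K])\ge(1-\epsilon)\mathrm{OPT}$. We may assume that $K\ne\emptyset$ and $M>0$. Put
$$\lambda^*=\frac{M}{(4r+1)\,c(K)}.$$
Let $e_l$ have the largest singleton value in $E[Z\cup K]$, and let $v$ be the most expensive item of $K$. Then $h(\{e_l\})\le M\le|E|\,h(\{e_l\})$ and $c_v\le c(K)\le nc_v$. So NG tries some $\lambda\in[(1-\epsilon)\lambda^*,\lambda^*]$.

If the whole list is affordable, Lemma 9 shows that the output has utility at least
$$M-4r\lambda\,c(K)\ge\frac{M}{4r+1}.$$
Otherwise, the chosen prefix costs more than $\Delta-c(Z)-\gamma\ge c(K)+r\gamma$. By Lemma 8(ii), its utility is at least
$$\lambda\,c(K)\ge\frac{(1-\epsilon)M}{4r+1}.$$
This proves the ratio.

Every accepted candidate has positive gain and therefore adds a new edge. A call thus makes at most $|E|+1$ passes, each with at most $n$ recursive calls, and the recursion has depth at most $r$. One run takes time $n^{O(r)}$. There are $n^{O(r/\epsilon)}$ choices of the guess and of $\lambda$, which gives the stated running time. ■
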